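# Order barriers for monotone approximations of the Hamilton-Jacobi equation of a differential-algebraic system

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks whether a monotone scheme on a Cartesian grid of step $\delta$ can respect the algebraic constraint of an index 2 control problem, in the sense that its normalized error tends to zero uniformly in the discount rate. We work near a compact level set of a smooth constraint. If the control can move the state in every tangent direction, such a scheme has a truncation error at least of order $\delta^{1/2}$. For a planar system that turns in one direction, the bound is $(\delta^2\log(1/\delta))^{1/3}$. Jacobian-free schemes attain both bounds, the second one when the level curves have nonvanishing curvature. In both cases, for one explicit running cost, every monotone first order scheme fails once the discount rate is below a small multiple of $\delta$.

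**Keywords:** optimal control, differential-algebraic system, Hamilton-Jacobi-Bellman equation, monotone schemes, order barrier, vanishing discount, Farey sequences.

## 1. Introduction

This paper studies what becomes of an algebraic constraint when the Hamilton-Jacobi-Bellman (HJB) equation is discretized in space. For a controlled system of index 2, Bonnans, Chartier and Zidani (2003) analyse a Jacobian-free time step that preserves the constraint function $g$ exactly. They insert the resulting velocity in the upwind scheme, and estimate the error for a fixed discount rate $\lambda$, by the methods of Capuzzo Dolcetta and Ishii (1984) and Crandall and Lions (1984).

The upwind scheme, however, diffuses across the level sets of $g$. Over a horizon of length $1/\lambda$, the discrete controller may use this diffusion to reach a cheaper level set, which the true controller cannot do. We therefore ask whether a monotone scheme on a grid of step $\delta$ can approximate the normalized value $\lambda V_\lambda$ uniformly in $\lambda$.

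Near a compact level set, the answer is an order barrier, in the spirit of Godunov (1959). Let $a$ be the error made on the dynamics and $b$ the numerical viscosity, with $\delta\le b\le a$ small. If the system can move in every tangent direction, uniform convergence requires
$$ab\ge c\,\delta .$$
If the system is planar and turns in one direction, it requires
$$ab^2\ge c\,\delta^2\log(2b/\delta).$$
These bounds apply to all monotone schemes, whatever their stencil. Both are sharp, the second one for level curves of nonvanishing curvature. In particular they exclude the upwind scheme, for every small value of its fictive time step.

Among earlier works, Camilli, Capuzzo Dolcetta and Gomes (2008) estimate the approximation error in the vanishing discount limit for coercive Hamiltonians. Ours is not coercive, and the limit of $\lambda V_\lambda$ need not be constant; see Cannarsa et al. (2023) for such limits. The closest obstructions that we know concern the stencils needed by second order operators, see Motzkin and Wasow (1953), Bonnans and Zidani (2003) and Reisinger (2016). We know of no earlier barrier for a first order equation with a conserved quantity.

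One of our two schemes adapts the closest point idea of Ruuth and Merriman (2008), applied to HJB equations on a hypersurface by Martin and Tsai (2019). The other uses Farey stencils, as do Bonnans, Ottenwaelter and Zidani (2004) and Mirebeau (2014) for other purposes. The exponent $2/3$ is that of the lattice polygons of Jarník (1926), and the logarithm comes from the sum of the squares of the Farey gaps, see Hall (1970).

Section 2 states the hypotheses, and Section 3 gives estimates of the value function. Section 4 associates an almost invariant set of nodes with any uniformly accurate scheme. The barriers are proved in Section 5, and attained in Section 6. Section 7 returns to the test problem of Bonnans et al. (2003).

## 2. Setting of the problem

Let $1\le q<n$ and let $U$ be a compact set of controls. For $0<\lambda\le1$, consider
$$\dot y=f(y,z,u),\qquad g(y)=g(x),\qquad y(0)=x,$$
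$$V_\lambda(x)=\inf_{u(\cdot)}\int_0^\infty \ell(y,z,u)\,e^{-\lambda t}\,dt ,$$
where $y\in\mathbb R^n$, and $z$ and $g$ have $q$ components. We make the following hypotheses.

**H1** The set $M$ is a compact connected component of $\{g=0\}$. Near $M$, the function $g$ is $C^\infty$ and $g'$ has rank $q$.

**H2** Near $M$, the hidden constraint $g'(y)f(y,z,u)=0$ determines $z=Z(y,u)$. The reduced data $F(y,u)=f(y,Z(y,u),u)$ and $L(y,u)=\ell(y,Z(y,u),u)$ are continuous, and Lipschitz in $y$ uniformly in $u$. For small $h>0$, the equation $g(y+hf(y,z,u))=g(y)$ has a solution $z$ at which the values $F^h,L^h$ of $f,\ell$ satisfy
$$g(y+hF^h(y,u))=g(y),\qquad |F^h-F|+|L^h-L|\le Ch .$$

This is the framework of Bonnans et al. (2003, Section 5.2), where it is derived from the invertibility of $g'f_z$. We call *leaves* the level sets of $g$ near $M$, and denote by $P_y$ the orthogonal projection on $\ker g'(y)$. We always assume H1, H2, and one of the following two hypotheses, in which $c_0>0$.

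**H3** (controllable case) For $y$ near $M$ and $p\in\mathbb R^n$, we have $\max_u F(y,u)\cdot p\ge c_0|P_yp|$.

**H3′** (rotating case) We have $n=2$, $q=1$, and near $M$, $F(y,u)=s(y,u)\,\mathbf t(y)$, where $\mathbf t$ is a smooth unit field tangent to the leaves and $s\ge c_0$.

Let $\Omega_r$ be the component of $\{|g|\le r\}$ containing $M$. Let $M_\alpha$ be the leaf of level $\alpha$, and $\Pi_\alpha$ the nearest point projection on it. We fix $\rho>0$ so small that:

- the hypotheses hold on $\Omega_{4\rho}$;
- the maps $\Pi_\alpha$ are smooth there, uniformly for $|\alpha|\le4\rho$;
- $(\Pi_0,g)$ is a diffeomorphism from $\Omega_{4\rho}$ onto $M\times\{|\alpha|\le4\rho\}$.

Smooth real functions on $\Omega_{4\rho}$ are extended to $\mathbb R^n$ with compact support, so that Taylor's formula applies between any two points. The positive constants $c,C$ depend on the data and on $\rho$, but not on $\lambda$ or on the discretization.

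## 3. Study of the value function

Set $H(y,p)=\max_u\{-F(y,u)\cdot p-L(y,u)\}$. Trajectories remain in their leaf. Hence, by dynamic programming, $V=V_\lambda$ is a continuous viscosity solution on each leaf of
$$\lambda V+H(y,DV)=0, \tag{1}$$
and $\lambda|V|\le\max|L|$; see Bardi and Capuzzo-Dolcetta (1997).

**LEMMA 3.1** *Let $|\alpha|\le3\rho$. Then $V$ is $C$-Lipschitz on $M_\alpha$. Under H3′, its derivative along $M_\alpha$ exists and is $C$-Lipschitz. In both cases,*
$$\lambda|V(y)-V(\Pi_\alpha y)|\le C|g(y)-\alpha|\qquad\text{for } y\in\Omega_{3\rho}. \tag{2}$$

*Proof.* Under H3 we have $H(y,p)\ge c_0|P_yp|-C$. The tangential gradient of $V$ is then bounded in the viscosity sense, which gives the Lipschitz bound.

Under H3′, the function $p\mapsto H(y,p\,\mathbf t(y))$ has slopes in $[-C,-c_0]$. So (1) is equivalent to an equation $V'=\Psi(y,\lambda V)$ in arc length, with $\Psi$ Lipschitz on bounded sets. The right-hand side is continuous, so the equation holds classically. It follows that $V'$ is bounded, and then that it is Lipschitz.

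For (2), let $\varepsilon=|g(y)-\alpha|>0$, and let $(x,x')$ maximize $V(x)-V(x')-|x-x'|^2/2\varepsilon$ over $M_{g(y)}\times M_\alpha$. Comparison with $(x,\Pi_\alpha x)$ gives $|x-x'|\le C\varepsilon$. With $p=(x-x')/\varepsilon$, equation (1) yields
$$\lambda(V(x)-V(x'))\le H(x',p)-H(x,p)\le C\varepsilon .$$
Comparison with $(y,\Pi_\alpha y)$ gives one half of (2). The other half is symmetric. ■

**LEMMA 3.2** *For every nonempty open subset $O$ of $M$, there is a smooth function $\chi$ such that $\max_uF(y,u)\cdot D\chi(y)>0$ on $M\setminus O$.*

*Proof.* Under H3, take a Morse function on $M$, and move its finitely many critical points into $O$ by a diffeomorphism, as in Fursikov and Imanuvilov (1996). Under H3′, take a function on $M$ with positive derivative along $\mathbf t$ outside $O$. Then compose with $\Pi_0$. ■

## 4. Monotone schemes and invariant sets of nodes

A *grid* is a set $G$ with $\Omega_\rho\cap\delta\mathbb Z^n\subset G\subset\Omega_{2\rho}\cap\delta\mathbb Z^n$. A *scheme* is an equation for $v\in\mathbb R^G$,
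$$\lambda v(x)+\mathcal H(x,v)=0,\qquad x\in G\cap\Omega_\rho. \tag{3}$$
Nothing is required at the other nodes, so any boundary treatment is allowed. The operator $\mathcal H$ may depend on $\lambda$ and on the running cost.

**DEFINITION 4.1** *The scheme is monotone if $\mathcal H(x,\varphi)\le\mathcal H(x,v)$ whenever $v-\varphi$ attains its maximum over $G$ at $x$. It is $(a,b)$-consistent if, for all $\lambda$, all $x\in G\cap\Omega_\rho$ and all polynomials $\varphi$ of degree at most two,*
$$|\mathcal H(x,\varphi)-H(x,D\varphi(x))|\le a(1+|D\varphi(x)|)+b|D^2\varphi| .$$
*It has truncation error $\tau$ if it is $(\tau,\tau)$-consistent.*

The main examples are the Markov chain schemes of Kushner and Dupuis (2001):
$$\mathcal H(x,v)=\sup_u\Big\{-\sum_{y\in G}\nu(x,u,y)\,(v(y)-v(x))-\tilde L(x,u)\Big\}, \tag{4}$$
with bounded rates $\nu\ge0$ and bounded $\tilde L$. They are monotone, and they are $(a,b)$-consistent if
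$$\Big|\sum_y\nu\,(y-x)-F\Big|\le a,\qquad|\tilde L-L|\le a,\qquad\sum_y\nu\,|y-x|^2\le b .$$
When imposed at all nodes of $G$, such a scheme has a unique solution, by contraction.

Given solutions $v_\lambda$ of (3), we set
$$E(\lambda)=\max_{x\in G}\lambda\,|v_\lambda(x)-V_\lambda(x)| .$$
A family of schemes *converges uniformly* if $\sup_{0<\lambda\le1}E(\lambda)\to0$ as $\delta\to0$.

Let $v$ solve a monotone $(a,b)$-consistent scheme, and let $v-\varphi$ attain its maximum over $G$ at $x\in\Omega_\rho$, with $\varphi$ smooth. Replacing $\varphi$ by its quadratic Taylor majorant, we get
$$\lambda v(x)+H(x,D\varphi(x))\le a(1+|D\varphi(x)|)+b\|D^2\varphi\|_\infty. \tag{5}$$
The symmetric inequality holds at a minimum. In particular, let $a\le1$ and $w=\lambda v$, with $|w|\le C$. If $x\in G\cap\Omega_\rho$, $A\ge0$, and
$$w(y)-w(x)\le-p\cdot(y-x)+\tfrac A2|y-x|^2\qquad\text{for all }y\in G, \tag{6}$$
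then (5), multiplied by $\lambda$, gives
$$\max_uF(x,u)\cdot p\le a|p|+bA+C\lambda. \tag{7}$$

All our lower bounds use the running cost
$$L=-|g|^2,\qquad\text{for which}\qquad\lambda V_\lambda=-|g|^2. \tag{8}$$
The Jacobian-free time discretization solves this problem exactly, for every $\lambda$. The errors found below are thus caused by the grid alone.

Adapting a notion of Bony (1969), we say that $(p,A)$, with $A\ge0$, is an *exterior normal* to a set $S$ at $x\in S$ if $p\cdot(y-x)\le\frac A2|y-x|^2$ for all $y\in S$.

**LEMMA 4.1** *Assume (8). Let $0<r\le\rho$ and $a\le1$, and let $\delta$ be small enough, depending on $r$. Suppose that a monotone $(a,b)$-consistent scheme satisfies $\liminf_{\lambda\to0}E(\lambda)<r^2/3$. Then there is a nonempty set $S\subset\Omega_r\cap\delta\mathbb Z^n$ such that every exterior normal $(p,A)$ at a point $x\in S$ satisfies*
$$\max_uF(x,u)\cdot p\le a|p|+bA. \tag{9}$$

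*Proof.* Since $G$ is finite, along some sequence $\lambda_j\to0$ the functions $w_j=\lambda_jv_{\lambda_j}$ converge to a function $w$ with $|w+|g|^2|\le r^2/3$. Let $S$ be the set of maximum points of $w$. Some node satisfies $|g|\le C\delta$, so $\max w>-2r^2/3$. Hence $S\subset\Omega_r$.

Let $(p,A)$ be an exterior normal at $x\in S$, and let $A'>A$. The polynomial $\varphi(y)=-p\cdot(y-x)+\frac{A'}2|y-x|^2$ is positive on $S\setminus\{x\}$. So, for small $\varepsilon>0$, the function $w-\varepsilon\varphi$ has a strict maximum over $G$ at $x$. The same is true of $w_j-\varepsilon\varphi$ for large $j$. Apply (7) to $(\varepsilon p,\varepsilon A')$, let $j\to\infty$, divide by $\varepsilon$, and let $A'\downarrow A$. ■

## 5. Order barriers

The normalization $\delta\le b\le a$ below can always be obtained by increasing $b$, and then $a$.

### 5.1. Controllable case

**THEOREM 5.1** *Assume H1, H2, H3 and (8). There exists $c>0$ such that, whenever $0<\delta\le b\le a\le c$, any monotone $(a,b)$-consistent scheme with $\liminf_{\lambda\to0}E(\lambda)<c$ satisfies*
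$$ab\ge c\,\delta .$$

*Proof.* Some coordinate $y_i$ is not constant on $M$. Let $e_i$ be the corresponding basis vector. The set $O=\{y\in M:P_ye_i\ne0\}$ is then open and nonempty. Take $\chi$ from Lemma 3.2. By compactness, there are $r,\kappa>0$ such that
$$|P_ye_i|+|P_yD\chi(y)|\ge2\kappa\qquad\text{on }\Omega_r .$$

Let $S\subset\Omega_r$ be given by Lemma 4.1. Let $T$ be its top layer, the set of points of $S$ where $y_i$ is largest. Let $x$ maximize $\chi$ over $T$, and put $p=D\chi(x)$.

The pair $(e_i,0)$ is an exterior normal to $S$ at $x$. By (9) and H3, $c_0|P_xe_i|\le a$. Therefore $|P_xp|\ge\kappa$ if $a\le c_0\kappa$.

Now let $\mu>0$ and $y\in S$. If $y\in T$, Taylor's formula gives
$$(p+\mu e_i)\cdot(y-x)=p\cdot(y-x)\le C|y-x|^2 .$$
If $y\notin T$, then $y_i\le x_i-\delta$, so that
$$(p+\mu e_i)\cdot(y-x)\le|p|\,|y-x|-\mu\delta\le\frac{|p|^2}{4\mu\delta}\,|y-x|^2 .$$
Hence $(p+\mu e_i,\,C+C/(\mu\delta))$ is an exterior normal at $x$. By (9) and H3 again,
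$$c_0\kappa-\mu a\le c_0|P_x(p+\mu e_i)|\le a(C+\mu)+Cb+\frac{Cb}{\mu\delta}.$$
The choice $\mu=\sqrt{b/(a\delta)}$ gives $c_0\kappa\le C\big(a+b+\sqrt{ab/\delta}\,\big)$. The result follows when $a$ and $b$ are small. ■

### 5.2. Rotating case

We write $(\cos\omega,\sin\omega)^\perp=(\sin\omega,-\cos\omega)$, and denote by $\omega(y)$ the polar angle of $\mathbf t(y)$. Changing the sign of $g$ if necessary, we have $Dg=|Dg|\,\mathbf t^\perp$. A vector of $\mathbb Z^2$ is *primitive* if its coordinates are coprime.

**THEOREM 5.2** *Assume H1, H2, H3′ and (8). There exists $c>0$ such that, whenever $0<\delta\le b\le a\le c$, any monotone $(a,b)$-consistent scheme with $\liminf_{\lambda\to0}E(\lambda)<c$ satisfies*
$$ab^2\ge c\,\delta^2\log(2b/\delta).$$

*Proof.* Let $S\subset\Omega_\rho$ be given by Lemma 4.1. By H3′, its exterior normals satisfy
$$\mathbf t(x)\cdot p\le C(a|p|+bA). \tag{10}$$
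We show that the outer envelope of $S$ is almost a leaf, but has to depart from the leaves near each rational direction.

*Step 1: the envelope.* Choose $\theta:\Omega_{4\rho}\to\mathbb R/\mathbb Z$ such that $(\theta,g)$ are smooth coordinates and $\mathbf t\cdot D\theta>0$. With $d$ the distance on $\mathbb R/\mathbb Z$, set
$$\sigma(\vartheta)=\max_{y\in S}\big\{g(y)-\rho\,d(\theta(y),\vartheta)^2\big\}.$$
This function is $\rho$-Lipschitz, and $|\sigma|\le2\rho$. Let $\gamma(\vartheta)$ be the point with coordinates $(\vartheta,\sigma(\vartheta))$.

Let $\sigma$ be differentiable at $\vartheta$, and let $x$ be a maximizer. Let $\varsigma\in[-\frac12,\frac12]$ represent $\theta(x)-\vartheta$. We have $\sigma(\vartheta+\varepsilon)\ge g(x)-\rho(\varsigma-\varepsilon)^2$, with equality at $\varepsilon=0$. Hence $\sigma'(\vartheta)=2\rho\varsigma$, and
$$|x-\gamma(\vartheta)|\le C|\sigma'(\vartheta)|. \tag{11}$$

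For $y\in S$, let $\Delta\in[-\frac12,\frac12]$ represent $\theta(y)-\theta(x)$. Then $g(y)-\rho(\varsigma+\Delta)^2\le g(x)-\rho\varsigma^2$. By Taylor's formula, $(p,C)$ is an exterior normal at $x$, where
$$p=Dg(x)-\sigma'(\vartheta)D\theta(x).$$
Since $\mathbf t\cdot p=-\sigma'\,\mathbf t\cdot D\theta$, inequality (10) gives $\sigma'\ge-Ca$. As $\sigma'$ has mean zero, we obtain
$$\int_0^1|\sigma'|\,d\vartheta\le Ca. \tag{12}$$

*Step 2: one rational direction.* Put $R=b/\delta\ge1$. For a primitive vector $k$ with polar angle $\omega_k$, set
$$\eta_k=\frac{\varepsilon}{R|k|},\qquad I_k=[\omega_k+2\eta_k,\ \omega_k+3\eta_k].$$
We claim that, if $\varepsilon$ and $c_1$ are small enough constants, then at every point of differentiability of $\sigma$,
$$a\le c_1\eta_k\ \text{ and }\ \omega(\gamma(\vartheta))\in I_k\quad\Longrightarrow\quad|\sigma'(\vartheta)|\ge c_1\eta_k. \tag{13}$$

Write $\eta=\eta_k$ and $\hat k=k/|k|$, and suppose that $|\sigma'(\vartheta)|<c_1\eta$. By (11), $p$ is within $Cc_1\eta$ of $Dg(\gamma(\vartheta))$. So, up to a positive factor bounded above and below, $p$ equals
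$$p_1=\hat k^\perp+\xi\hat k,\qquad\text{with }\ \eta\le\xi\le4\eta .$$
Thus $p_1\cdot\zeta\le C|\zeta|^2$ for all $\zeta\in S-x$. We tilt this normal further, setting $p_2=p_1+\eta\hat k$. For $\zeta\in S-x$ there are three cases.

- If $\hat k\cdot\zeta\le0$, then $p_2\cdot\zeta\le p_1\cdot\zeta$.
- If $\hat k\cdot\zeta>0$ and $\hat k^\perp\cdot\zeta\ge0$, then $p_2\cdot\zeta\le2p_1\cdot\zeta$, because $\eta\le\xi$.
- If $\hat k^\perp\cdot\zeta<0$, then $\hat k^\perp\cdot\zeta\le-\delta/|k|$, because $\zeta\in\delta\mathbb Z^2$. Hence
$$p_2\cdot\zeta\le5\eta|\zeta|-\frac{\delta}{|k|}\le\frac{25\,\eta^2|k|}{4\delta}\,|\zeta|^2 .$$

So $(p_2,\,C+13\eta^2|k|/\delta)$ is an exterior normal at $x$. Since $b\eta^2|k|/\delta=\varepsilon\eta$ and $b\le a\le c_1\eta$, inequality (10) gives
$$\mathbf t(x)\cdot p_2\le C(c_1+\varepsilon)\eta .$$
On the other hand, $\mathbf t(x)\cdot p_1\ge-C|\sigma'(\vartheta)|$ and $\mathbf t(x)\cdot\hat k\ge\frac12$. Therefore $\mathbf t(x)\cdot p_2\ge(\frac12-Cc_1)\eta$. This is a contradiction for small $\varepsilon$ and $c_1$, and (13) is proved.

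*Step 3: summation.* We must show that $a\ge cR^{-2}\log(2R)$. This is clear if $a>c_1\varepsilon R^{-3/2}$. Otherwise, (13) applies to all primitive $k$ with $|k|\le\sqrt R$. Two such vectors $k\neq k'$ make an angle of at least $1/(|k||k'|)$. So the arcs $I_k$ are disjoint, provided $\varepsilon<1/3$.

The map $\omega\circ\gamma$ is $C$-Lipschitz. It has degree $\pm1$, because $\gamma$ is homotopic to the simple closed curve $M$, whose tangent turns once. It is therefore onto, and the preimage of $I_k$ has measure at least $\eta_k/C$. By (12) and (13),
$$Ca\ \ge\sum_{\substack{k\text{ primitive}\\|k|\le\sqrt R}}\eta_k^2\ =\ \frac{\varepsilon^2}{R^2}\sum_{\substack{k\text{ primitive}\\|k|\le\sqrt R}}\frac1{|k|^2}\ \ge\ \frac{c\log(2R)}{R^2}.$$
The last inequality holds because the primitive vectors have positive density in $\mathbb Z^2$. ■

### 5.3. First order schemes

The preceding theorems do not say how small $\lambda$ must be for the failure to appear. For first order schemes, the threshold is $\lambda\approx\delta$.

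**THEOREM 5.3** *Assume H1, H2, and H3 or H3′. For each $K\ge1$ there are $c_K,C_K>0$ such that the following holds for any monotone scheme with truncation error $K\delta$, where $\delta\le c_K$.*

(i) *For the cost (8), $E(\lambda)\ge c_K$ whenever $\lambda\le c_K\delta$.*

(ii) *For any cost satisfying H2, if $\delta\le\lambda\le1$ and $\lambda|v_\lambda|\le K$ on $G$, then $\lambda|v_\lambda-V_\lambda|\le C_K(\delta/\lambda)^{1/3}$ on $G\cap\Omega_{\rho/2}$.*

*Proof.* In this proof the constants may depend on $K$.

(i) We use an exponential barrier with a corrector, in the manner of Evans (1989). Let $N_0=8K/c_0$ and $\mathcal E=\{k\in\mathbb Z^n:0<|k|\le N_0\}$.

The tangent space of $M$ varies continuously, and is not constant since $M$ is compact. It therefore takes infinitely many values. Choose $y_0\in M$ whose tangent space $T_0$ is not spanned by vectors of $\mathcal E$. There is then a unit vector $t_0\in T_0$, orthogonal to $\mathcal E\cap T_0$, with $\max_uF(y_0,u)\cdot t_0\ge c_0$.

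Choose $\beta\in\mathbb R^q$ with $\beta\cdot g'(y_0)k\ne0$ for all $k\in\mathcal E\setminus T_0$. On an open neighbourhood $B$ of $y_0$, and for some $\kappa>0$,
$$|\beta\cdot g'(y)k|\ge2\kappa\quad(k\in\mathcal E\setminus T_0),\qquad\max_uF(y,u)\cdot t_0\ge c_0/2 .$$
By Lemma 3.2, there are $\chi$ and $r\le\rho$ such that $\max_uF\cdot D\chi\ge1$ on $\Omega_r\setminus B$.

Let $N$ be large, and let $\delta$ be small in terms of $N$. The constants $C$ below do not depend on $N$. Set
$$\psi=\beta\cdot g+\delta\sqrt N\,\chi,\qquad\Phi=\varepsilon e^{N\psi},$$
where $\varepsilon>0$, independent of $\delta$, is such that $\Phi\le r^2/6$.

Suppose that $E(\lambda)\le r^2/6$, and put $w=\lambda v_\lambda$. Then $w+\Phi$ attains its maximum over $G$ at some $x\in\Omega_r$. The number $\mu=N\Phi(x)$ has a positive lower bound depending only on $N$. For $y\in G$, write $\zeta=y-x$ and $\Delta=\psi(y)-\psi(x)$. Since $e^t\ge1+t+\frac13\min(t^2,1)$ for all real $t$,
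$$w(y)-w(x)\le-\mu\Big(D\psi(x)\cdot\zeta-C|\zeta|^2+\frac{\min(N^2\Delta^2,1)}{3N}\Big). \tag{14}$$

If $x\notin B$, drop the last term and apply (7) with $p=\mu D\psi(x)$. As $g'F=0$, this gives
$$\delta\sqrt N\le C\delta+C\lambda/\mu. \tag{15}$$

If $x\in B$, put $\eta=N\kappa^2\delta/(3N_0)$. We claim that, for all $y\in G$,
$$\eta\,t_0\cdot\zeta\le\frac{\min(N^2\Delta^2,1)}{3N}+\frac{\eta|\zeta|^2}{N_0\delta}.$$
For $|\zeta|>N_0\delta$, the last term suffices. For $\zeta\in\delta(\mathcal E\cap T_0)$, the left-hand side vanishes. For $\zeta\in\delta(\mathcal E\setminus T_0)$, we have $|\Delta|\ge\kappa\delta$, and the first term on the right is at least $\eta N_0\delta\ge\eta|\zeta|$.

By (14) and the claim, (6) holds with $p=\mu(D\psi(x)+\eta t_0)$ and $A=2\mu(C+\eta/(N_0\delta))$. Since $2K/N_0=c_0/4$, inequality (7) gives
$$\frac{c_0\kappa^2}{12N_0}\,N\delta\le C\delta\sqrt N+C\lambda/\mu. \tag{16}$$
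For $N$ fixed large enough, each of (15) and (16) implies $\lambda\ge c\,\delta$. This proves (i).

(ii) Let $\varepsilon=(\delta/\lambda)^{1/3}$. We may assume that $\varepsilon$ is small, since $\lambda v$ and $\lambda V$ are bounded. Fix a node $x_0\in\Omega_{\rho/2}$ and put $\alpha=g(x_0)$. Let $(x,y)$ maximize $v(x)-V(y)-\varphi(x,y)$ over $G\times M_\alpha$, where
$$\varphi(x,y)=\frac{|\Pi_\alpha x-y|^2}{2\varepsilon}+\frac{|g(x)-\alpha|^2}{\lambda\varepsilon^2}.$$
Comparison with $(x_0,x_0)$ gives $|g(x)-\alpha|\le C\varepsilon$, so $x\in\Omega_\rho$. By Lemma 3.1, the vector $p=(\Pi_\alpha x-y)/\varepsilon$ is bounded. Hence $|x-y|\le C\varepsilon$, and
$$F(x,u)\cdot D_x\varphi=p\cdot D\Pi_\alpha(x)F(x,u)=p\cdot F(y,u)+O(\varepsilon).$$
The right-hand side of (5) is at most $C\delta/(\lambda\varepsilon^2)=C\varepsilon$. Thus $\lambda v(x)+H(y,p)\le C\varepsilon$, while $\lambda V(y)+H(y,p)\ge0$ by (1). It follows that
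$$\lambda(v-V)(x_0)\le\lambda(v(x)-V(y))\le C\varepsilon .$$
The opposite inequality is symmetric. ■

## 6. Uniformly convergent schemes

In this section the running cost is any cost satisfying H2. The schemes have the form (4) and are imposed at all nodes. A set $Q\subset G$ is *closed* if all rates from $Q$ to $G\setminus Q$ vanish.

**LEMMA 6.1** *Let $Q$ be closed and $|\alpha|\le2\rho$. Suppose that a map $x\mapsto\bar x$ from $Q$ to $M_\alpha$ satisfies, for all $x\in Q$ and $u\in U$,*
$$|x-\bar x|+\Big|\sum_y\nu\,(\bar y-\bar x)-F(\bar x,u)\Big|+\sum_y\nu\,|\bar y-\bar x|^2+|\tilde L(x,u)-L(\bar x,u)|\le\tau\le1 .$$
*Then on $Q$, for all $\lambda\in(0,1]$, we have $\lambda|v-V|\le C\sqrt\tau$ under H3, and $\lambda|v-V|\le C\tau$ under H3′.*

*Proof.* By Lemma 3.1, $\lambda|V(x)-V(\bar x)|\le C\tau$. It remains to compare $v(x)$ with $V(\bar x)$.

Under H3, let $(x,x')$ maximize $v(x)-V(x')-|\bar x-x'|^2/2\varepsilon$ over $Q\times M_\alpha$. Then $p=(\bar x-x')/\varepsilon$ is bounded, by Lemma 3.1. For $y\in Q$,
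$$v(y)-v(x)\le p\cdot(\bar y-\bar x)+|\bar y-\bar x|^2/2\varepsilon .$$
As $Q$ is closed, the scheme gives $\lambda v(x)+H(\bar x,p)\le C\tau(1+1/\varepsilon)$. Also $\lambda V(x')+H(x',p)\ge0$ by (1), and $|\bar x-x'|\le C\varepsilon$. With $\varepsilon=\sqrt\tau$ we obtain $\lambda(v(x)-V(x'))\le C\sqrt\tau$. By maximality, this bounds $\lambda(v(y)-V(\bar y))$ for all $y\in Q$. The lower bound is symmetric.

Under H3′, Lemma 3.1 gives $V(\bar y)-V(\bar x)=p\cdot(\bar y-\bar x)+O(|\bar y-\bar x|^2)$, where $p$ is the tangential gradient of $V$ at $\bar x$. Thus $x\mapsto V(\bar x)$ solves the scheme on $Q$ up to $O(\tau)$. We conclude by evaluating the two equations at the extrema of $v(x)-V(\bar x)$ over $Q$. ■

### 6.1. A projected scheme

Partition $\mathbb R^q$ into cubes of side $K_0\delta$, where $K_0>2\sqrt n\,\mathrm{Lip}(g)$. Label each node $x$ by the centre $\alpha(x)$ of the cube containing $g(x)$. Let $G$ be the set of nodes of $\Omega_{2\rho}$ with $|\alpha(x)|\le3\rho/2$. Choose $\bar x\in M_{\alpha(x)}$ such that
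$$\bar x=\Pi_{\alpha(x)}x+O(\delta^2).$$

No Jacobian is needed for this. Let $J$ be the forward difference approximation of $g'(x)$, solve $g(x+J^\top\beta)=\alpha(x)$ for $\beta=O(\delta)$, and take $\bar x=x+J^\top\beta$. Since $J=g'(\bar x)+O(\delta)$, the point $x$ is within $O(\delta^2)$ of the normal space at $\bar x$, as required.

Put $\hat x=\bar x+hF^h(\bar x,u)$, and let $\mu_y(\hat x)$ be the weights of multilinear interpolation at $\hat x$. The scheme is
$$(1+\lambda h)\,v(x)=\inf_u\Big\{\sum_y\mu_y(\hat x)\,v(y)+hL^h(\bar x,u)\Big\}. \tag{17}$$

**THEOREM 6.1** *Assume H1, H2, and H3 or H3′. Let $\delta\le h$, with $h$ small enough. Then (17) is monotone and $(C(h+\delta/h),Ch)$-consistent. For all $\lambda\in(0,1]$, it satisfies $E(\lambda)\le C\sqrt h$ under H3, and $E(\lambda)\le Ch$ under H3′.*

*Proof.* The scheme has the form (4), with $\nu=\mu_y(\hat x)/h$. By H2, the point $\hat x$ lies exactly on $M_{\alpha(x)}$. By the choice of $K_0$, all vertices of its cell have the label $\alpha(x)$. So the nodes with a given label form a closed set.

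Since $\sum_y\mu_y(\hat x)\,y=\hat x$ and $|\bar x-x|\le C\delta$, we have
$$\sum_y\nu\,(y-x)=F(x,u)+O(h+\delta/h),\qquad\sum_y\nu\,|y-x|^2\le Ch .$$
The error on the cost is $O(h)$, and consistency follows.

At the vertices of the cell, $\bar y=\hat x+P_{\hat x}(y-\hat x)+O(\delta^2)$. Hence $\sum_y\mu_y(\hat x)\,\bar y=\hat x+O(\delta^2)$. Lemma 6.1 therefore applies with $\tau=C(h+\delta^2/h)\le Ch$. ■

As $h$ ranges over $[\delta,\sqrt\delta]$, the scheme realizes the bound $ab\approx\delta$ of Theorem 5.1.

**REMARK 6.1** For $h=\delta$, the stencil of (17) has radius $O(\delta)$, and the scheme converges uniformly. By Theorems 5.1 and 5.2, it cannot be consistent in the usual sense, that of Barles and Souganidis (1991). The barriers thus bear on the truncation error, and one can avoid them by giving up consistency in the normal directions.

### 6.2. A Farey scheme

Assume H3′, and that the curvature of $M$ does not vanish. We take $\rho$ so small that the same is true of all leaves in $\Omega_{4\rho}$. After a reflection of the plane and a change of sign of $g$, if necessary, we have $\mathbf t\cdot D\omega>0$ and $Dg=|Dg|\,\mathbf t^\perp$.

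Let $R$ be a large integer such that
$$R\delta\le\tau:=R^{-2}\log R .$$
Let $\mathcal F_R$ be the set of primitive vectors with $|k|_\infty\le R$, ordered by polar angle. Two consecutive vectors $k,k'$ satisfy $|\det(k,k')|=1$ and $|k+k'|_\infty>R$. Their angle is therefore at most $C/(R\min(|k|,|k'|))$. So each gap is at most $C/R$, and
$$\sum(\text{gap})^2\le\frac C{R^2}\sum_{k\in\mathcal F_R}\frac1{|k|^2}\le C\tau. \tag{18}$$

Let $K_1,K_2$ be large constants. Divide $\Omega_{4\rho}$ into the bands $\{lK_2\tau\le g<(l+1)K_2\tau\}$, $l\in\mathbb Z$. Take $h=\tau$ and fix $u_0\in U$.

At a node $x$ of band $l$, let $\xi(x)$ be the unit vector obtained by rotating the direction of $F^h(x,u_0)$ through the angle $(-1)^l\frac32K_1\tau$. By H2, for large $K_1$, its polar angle is $\omega(x)+(-1)^l\varepsilon(x)$, with $K_1\tau\le\varepsilon(x)\le2K_1\tau$. Write
$$\xi(x)=\delta(\nu^-k^-+\nu^+k^+),\qquad\nu^\pm\ge0,$$
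where $k^-,k^+$ are consecutive in $\mathcal F_R$.

The scheme is (4), with jumps from $x$ to $x+\delta k^\pm$ at the rates $|F^h(x,u)|\,\nu^\pm$, and with $\tilde L=L^h$. The grid $G$ is the set of nodes that can be reached from $\Omega_\rho$ by these jumps.

**THEOREM 6.2** *Assume H1, H2, H3′, and that the curvature of $M$ does not vanish. There are $K_1,K_2,R_0$ such that, if $R\ge R_0$ and $R^3\delta\le\log R$, this scheme is well defined, monotone and $(CR^{-2}\log R,\,CR\delta)$-consistent. It satisfies $E(\lambda)\le CR^{-2}\log R$ for all $\lambda\in(0,1]$.*

*Proof.* The main point is that no sequence of jumps can drift far from its leaf. In the estimate of this drift, the constants $c,C$ do not depend on $K_1,K_2$, provided $R_0$ is large in terms of them.

Define $\Gamma(\omega)\ge0$ by letting $\omega-\Gamma(\omega)$ be the largest polar angle of a vector of $\mathcal F_R$ not exceeding $\omega$. The function $\omega-\Gamma(\omega)$ is nondecreasing. By (18),
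$$\int_0^{2\pi}\Gamma\,d\omega\le C\tau. \tag{19}$$

Consider a jump $\zeta$, with polar angle $\phi$, from a node $x$ of an even band. Write $\omega=\omega(x)$. We have $|\zeta|\le C\tau$ and $|\phi-\omega|\le2K_1\tau+C/R$. Since $\mathbf t\cdot D\omega>0$, the increment $\Delta\omega$ lies between $c|\zeta|$ and $C|\zeta|$.

Moreover $\phi\ge\omega+K_1\tau-\Gamma(\omega+K_1\tau)$, so that $\sin(\omega-\phi)\le\Gamma(\omega+K_1\tau)-K_1\tau/2$. Therefore
$$\Delta g=|Dg|\,|\zeta|\sin(\omega-\phi)+O(|\zeta|^2)\le\big(C\,\Gamma(\omega+K_1\tau)-(cK_1-C)\tau\big)\,\Delta\omega. \tag{20}$$

Now take successive jumps, all starting in this band, and let $\omega_0<\dots<\omega_m$ be the lifted values of $\omega$ along the path. Let $\tau_1=C\tau$ bound their increments. Since $\omega-\Gamma(\omega)$ is nondecreasing,
$$\Gamma(\omega_j+K_1\tau)\,(\omega_{j+1}-\omega_j)\le\int_{\omega_j}^{\omega_{j+1}}\big(\Gamma(\omega+K_1\tau-\tau_1)+\tau_1\big)\,d\omega .$$
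Put $\Theta=\omega_m-\omega_0$. Summing (20) and using (19), we see that the total increase of $g$ is at most
$$C\tau(1+\Theta)-(cK_1-C)\,\tau\,\Theta .$$
We fix $K_1$ so large that this is at most $C\tau$, for every $\Theta\ge0$. One jump changes $g$ by at most $C\tau$. Hence, if $K_2$ is large enough, no path crosses an even band upwards.

In an odd band we use instead the angle $\Gamma^+(\omega)$ from $\omega$ up to the next direction of $\mathcal F_R$. It also satisfies (19), and $\omega+\Gamma^+(\omega)$ is nondecreasing. Inequality (20) holds for $-\Delta g$, with $\Gamma^+(\omega-K_1\tau)$ in place of $\Gamma(\omega+K_1\tau)$. The same summation, without the shift by $\tau_1$, shows that no path crosses an odd band downwards.

Consequently, every node $x$ reachable from a node $x_0$ satisfies
$$|g(x)-g(x_0)|\le3K_2\tau .$$
In particular $G\subset\Omega_{2\rho}$ for large $R_0$, and the scheme is well defined.

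The mean velocity of the jumps is $|F^h(x,u)|\,\xi(x)=F(x,u)+O(\tau)$. Since $k^-$ and $k^+$ are nearly parallel, $\sum_y\nu|y-x|\le C$, whence $\sum_y\nu|y-x|^2\le CR\delta$. This proves consistency.

Finally, given $x_0\in G$, let $Q$ be the set of nodes reachable from $x_0$. Put $\alpha=g(x_0)$ and $\bar x=\Pi_\alpha x$. The set $Q$ is closed, $|x-\bar x|\le C\tau$ on $Q$, and
$$\sum_y\nu\,(\bar y-\bar x)=D\Pi_\alpha(x)F(x,u)+O(\tau)=F(\bar x,u)+O(\tau).$$
Lemma 6.1 applies, with $C\tau$ in place of $\tau$, and gives the error estimate. ■

**COROLLARY 6.1** *Assume H1 and H2. Among the families of monotone schemes that converge uniformly for every running cost, the smallest possible truncation error is of order*

(i) $\delta^{1/2}$ *under H3;*

(ii) $(\delta^2\log(1/\delta))^{1/3}$ *under H3′, if the curvature of $M$ does not vanish.*

*The lower bound in* (ii) *holds without the curvature condition.*

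*Proof.* Take $a=b=\max(\tau,\delta)$ in Theorems 5.1 and 5.2, where $\tau$ is the truncation error. The first theorem gives $a\ge c\sqrt\delta$. The second gives $a\ge c\delta^{2/3}$, hence $\log(2a/\delta)\ge c\log(1/\delta)$, and then $a^3\ge c\delta^2\log(1/\delta)$. In both cases $a=\tau$ for small $\delta$.

The bounds are attained by Theorem 6.1 with $h=\sqrt\delta$, and by Theorem 6.2 with the largest $R$ such that $R^3\delta\le\log R$. ■

## 7. Application to the test problem

The dynamics tested by Bonnans et al. (2003) is
$$\dot y_1=y_2+\sin z,\qquad\dot y_2=-y_1+\cos z+u,$$
with $|y|^2$ constant and $z$ an angle. Let $M$ be a circle of positive radius centred at the origin. We take $U=[0,\bar u]$ with $\bar u<1$, so that the index is 2 everywhere near $M$.

If $y=\varrho(\cos\phi,\sin\phi)$, the hidden constraint reads $\sin(z+\phi)=-u\sin\phi$. On the branch $\cos(z+\phi)<0$, the state turns clockwise with speed
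$$s=\varrho+\sqrt{1-u^2\sin^2\phi}-u\cos\phi\ \ge\ \varrho .$$
Thus H1, H2 and H3′ hold for every Lipschitz cost $\ell(y,u)$, and the leaves have nonvanishing curvature. For the discounted problem with this dynamics, the best truncation error compatible with uniform convergence is therefore of order $(\delta^2\log(1/\delta))^{1/3}$.

The upwind scheme (54) of that paper, with equal space steps, is $(C(h+\delta),C\delta)$-consistent. By Theorem 5.2, its error for the cost (8) stays above a fixed constant as $\lambda\to0$, for all small $h$ and $\delta$. With $h=O(\delta)$, Theorem 5.3 shows that this happens as soon as $\lambda\le c\,\delta$. By contrast, the scheme (17) with $h=\delta$ uses the same Jacobian-free step, and its error is $O(\delta)$ for all $\lambda\in(0,1]$.

We have not determined the barrier for noncompact leaves, nor, in dimension $n\ge3$, for systems that do not satisfy H3.
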